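\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{A Sharp Bound for the Trapping of Two States\\ by a Point Interaction Control in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far trapping by a time dependent point interaction in 3-D, studied by Mantile for one known initial state, extends to several states. For one fixed center and any real bounded strength, we localize the propagator to balls of radius $R_0$ at time $0$ and $R$ at time $T$. We prove that the product of its two largest singular values is at most $C(RR_0/T)^{3/2}$, with an absolute constant $C$. An example shows that this is optimal when $R=R_0$ and $T/R^2$ is large: the best probability of keeping in the ball an unknown state of a two dimensional space is of exact order $(R^2/T)^{3/2}$. We deduce that, for every real locally bounded control, the range of the wave operator has codimension at most one.
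\end{abstract}

\section{Introduction}

A time dependent point interaction in $\mathbb{R}^3$ is a zero range potential at the origin, described by a real function $\alpha(t)$. Its dynamics reduces to a scalar Volterra equation \cite{SY,Y84}. This makes it one of the few models in which exchanges between bound and scattering states can be followed beyond perturbation theory.

Mantile \cite{M} proposed to use $\alpha$ as a control. The main statement of that paper concerns a given radial, rapidly decreasing scattering state vanishing at the origin. It asserts that the final amplitude on the bound state can be prescribed near zero. The suggested application is the partial trapping of an incoming particle. The control is chosen with full knowledge of the initial state.

Here we determine how far trapping can go when one control has to serve two states, or an unknown superposition of them. A static point interaction has at most one bound state. This says little about a driven one, which may be arbitrarily strong and fast, and may be left on forever. Nor is the rank of the perturbation an obstacle by itself: for a drift with compact resolvent, one rank one control along a cyclic vector approximately steers any finite number of states at once \cite{L}.

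We prove a dispersive bound for pairs of states whose constant does not depend on the control, and we construct controls attaining its order. It follows that a point interaction can hold at most one state forever, however it is driven.

\section{The Trapping Problem for Point Interaction Controls and the Main Results}

Let $H_\alpha$, $\alpha\in\mathbb{R}$, be the point interaction Hamiltonian of \cite{AGHH}. It is free on the orthogonal complement of the radial functions. We identify a radial $\psi$ with $u=\sqrt{4\pi}\,|x|\psi\in L^2(0,\infty)$. Then $H_\alpha$ becomes
\[
h_\beta=-\frac{d^2}{dx^2},\qquad u'(0)=\beta u(0),\qquad \beta=4\pi\alpha ,
\]
and $-\Delta$ becomes the Dirichlet operator $h_\infty$. For $K>0$, the only bound state of $h_{-K}$ is $e_K(x)=\sqrt{2K}e^{-Kx}$. For $\alpha<0$ we write $\psi_\alpha$ for the bound state of $H_\alpha$.

A \emph{control} is any real $\alpha\in L^\infty_{loc}[0,\infty)$. It generates a unitary propagator $\U_\alpha(t,t')$, see \cite{SY,Y84}, and we set $\U_\alpha(t)=\U_\alpha(t,0)$. Let $U_t=e^{it\Delta}$, with kernel $U(t,x)=(4\pi it)^{-3/2}e^{i|x|^2/4t}$, and let $\sqrt i=e^{i\pi/4}$. For $\phi\in C_c^\infty(\mathbb{R}^3\setminus\{0\})$,
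\begin{gather}
\U_\alpha(t)\phi=U_t\phi+i\int_0^tU(t-t',\cdot)\,q(t')\,dt',\label{duhamel}\\
q(t)=4\sqrt{\pi i}\int_0^t\frac{U_{t'}\phi(0)-\alpha(t')q(t')}{\sqrt{t-t'}}\,dt'.\label{charge}
\end{gather}
The function $q$ is the \emph{charge}. We shall use the continuity property
\begin{equation}
\alpha_j\to\alpha\ \text{boundedly a.e. on }[0,T]\quad\Longrightarrow\quad \U_{\alpha_j}(T)\to\U_\alpha(T)\ \text{strongly}.\label{cont}
\end{equation}
Indeed, the Picard series for (\ref{charge}) gives uniform convergence of the charges. Then (\ref{duhamel}) gives weak convergence, and unitarity makes it strong.

Let $\chi_R$ be the indicator function of $\{|x|<R\}$. The singular values of a bounded operator $X$ are
\[
\sigma_n(X)=\sup_{\dim E=n}\ \min_{\phi\in E,\ \|\phi\|=1}\|X\phi\| .
\]
The scalar product $(\cdot,\cdot)$ is antilinear in its first argument, and $\langle\gamma,\phi\rangle=\int\gamma\phi$ is the bilinear pairing. The letters $c,C$ denote positive absolute constants.

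\begin{theorem}\label{T1}
For every control $\alpha$ and all $R,R_0,T>0$, the operator $X=\chi_R\,\U_\alpha(T)\chi_{R_0}$ satisfies
\begin{equation}
\sigma_1(X)\,\sigma_2(X)\le C\left(\frac{RR_0}{T}\right)^{3/2}.\label{main}
\end{equation}
\end{theorem}

Since $\sigma_1^2+\sigma_2^2\le1+\sigma_1^2\sigma_2^2$, two orthonormal states supported in $\{|x|<R_0\}$ have, at time $T$, a total mass of at least $1-C(RR_0/T)^3$ outside $\{|x|<R\}$.

The bound is optimal already for the states and controls of \cite{M}. Fix $\bar\alpha<0$. Let $\mathcal{S}_R$ be the space of radial functions in $C_c^\infty(\{0<|x|<R\})$ which are orthogonal to $\psi_{\bar\alpha}$. The amplitude $(\psi_{\bar\alpha},\U_\alpha(T)\phi)$ is linear in $\phi$, so it vanishes on some unit vector of every two dimensional space. We therefore count all the mass in the ball as trapped, and define
\[
P_n=\sup_{\alpha\in\bar\alpha+H_0^1(0,T)}\ \sup_{\substack{E\subset\mathcal{S}_R\\ \dim E=n}}\ \min_{\substack{\phi\in E\\ \|\phi\|=1}}\ \|\chi_R\,\U_\alpha(T)\phi\|^2 .
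\]
No bound is imposed on the size of the control.

\begin{theorem}\label{T2}
For all $\bar\alpha<0$ and $R,T>0$ we have $P_1=1$. If $T/R^2$ exceeds an absolute constant, then
\[
c\left(\frac{R^2}{T}\right)^{3/2}\le P_2\le C\left(\frac{R^2}{T}\right)^{3/2}.
\]
\end{theorem}

For $\alpha\equiv\bar\alpha$ and fixed $R$, a state of $\mathcal{S}_R$ leaves a mass $O(T^{-3})$ in the ball, by (\ref{expansion}) below. Thus control removes the decay for one state, while for two states it only lowers the exponent from $3$ to $3/2$.

\begin{theorem}\label{T3}
For every control $\alpha$, the range of the wave operator $\Omega=\operatorname*{s-lim}_{t\to\infty}\U_\alpha(t)^*U_t$ has codimension at most one. Hence there is a vector $\xi$, of norm $0$ or $1$, such that for all $\phi\in L^2(\mathbb{R}^3)$
\[
\U_\alpha(t)\phi=U_t\Omega^*\phi+(\xi,\phi)\,\U_\alpha(t)\xi+o(1),\qquad t\to\infty .
\]
\end{theorem}

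\begin{remark}
The scattering theory of this model is due to Yafaev \cite{Y84}, who also constructed states resembling bound states for time dependent boundary conditions \cite{Y80}. We do not claim the existence of $\Omega$ as new. For periodic strengths satisfying a genericity condition, complete ionization was proved in \cite{CCLR} in 1-D and in \cite{CDFM} in 3-D, with decay constants depending on the strength. Examples in \cite{CCLR} show that ionization can fail without that condition. To our knowledge, neither a decay estimate uniform in the control nor a bound on the codimension for general $\alpha$ was known. The results of \cite{M} are not used below.
\end{remark}

We first pass to a logarithmic time, in which the memory of the charge equation splits into decaying modes (Section 3). The antisymmetric product of two solutions obeys a closed equation, and the control drops out of its energy balance (Section 4). The positivity of that balance at the critical decay rate is the central estimate, and is proved in Appendix A. Section 5 contains the example, and Section 6 the proof of Theorem \ref{T3}.

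\section{The Charge Equation in Logarithmic Time}

In this section $\alpha$ is smooth, and $\phi\in C_c^\infty(\{0<|x|<R_0\})$ is radial with $\|\phi\|\le1$. Then $U_t\phi(0)$ is smooth and vanishes to infinite order at $t=0$. By (\ref{charge}), the same holds for $q$. Define $L$ by $T=2RR_0\sinh(L/2)$, so that $e^{-L/2}\le RR_0/T$. We assume $L\ge8$, since otherwise (\ref{main}) is trivial.

For $0\le s\le L$ put
\[
\varrho(s)=R_0\sinh\frac s2+R\sinh\frac{L-s}2,\qquad t(s)=\frac{TR_0\sinh(s/2)}{\varrho(s)},\qquad \vartheta(s)=\frac{T^2}{4\varrho(s)^2}.
\]
The addition formulas give
\begin{equation}
t(s)-t(s')=2\sqrt{\vartheta(s)\vartheta(s')}\,\sinh\frac{s-s'}2 .\label{moebius}
\end{equation}
Thus $t$ maps $[0,L]$ onto $[0,T]$, with $dt/ds=\vartheta$ and $\vartheta(0)=R_0^2$. Set
\[
Q=\vartheta^{1/4}q,\qquad b=4\pi\vartheta^{1/2}\alpha,\qquad F=4\pi\sqrt i\,\vartheta^{3/4}\,U_t\phi(0).
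\]
By (\ref{moebius}), equation (\ref{charge}) becomes
\begin{equation}
Q(s)=\int_0^s\frac{F(s')-\sqrt i\,b(s')Q(s')}{\sqrt{2\pi\sinh((s-s')/2)}}\,ds' .\label{conv}
\end{equation}
The constants in our estimates will depend on no property of $b$ other than its being real.

For integers $n\ge0$ and real $w$, introduce
\begin{gather*}
\nu_n=n+\frac34,\qquad r_n=\frac{\Gamma(n+3/2)}{\pi\,n!},\qquad \omega_n(w)=|n+1+iw|^{-1/2},\\
m(z)=\frac{\Gamma(z+3/4)}{\Gamma(z+1/4)},\qquad d(z)=\Re\big(\sqrt i\,m(z)\big).
\end{gather*}
The $r_n$ increase, and $r_n\le\sqrt{n+1}/\pi$ by log-convexity of $\Gamma$. Consequently
\begin{equation}
\sum_k\frac{r_k}{|z+\nu_{k+n}|^2}\le C\,\omega_n(\Im z),\qquad \Re z\ge-\frac12 .\label{sum}
\end{equation}
By Euler's Beta integral, the kernel in (\ref{conv}) has Laplace transform $1/m(z)$. Analytic continuation of the same integral, followed by a binomial expansion, gives
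\begin{equation}
m(z)-m(0)=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-zs}}{(2\sinh(s/2))^{3/2}}\,ds=\sum_kr_k\Big(\frac1{\nu_k}-\frac1{z+\nu_k}\Big).\label{pf}
\end{equation}
Lemma \ref{LA} in Appendix A shows that, for $z=\delta+iw$ with $0<\delta\le1$,
\begin{gather}
d(z+n)\ge c\,\delta\,\omega_n(w),\label{diag}\\
\Re\Big(\sqrt i\sum_{k,n}r_kr_n\frac{\bar f_nf_k}{z+\nu_{k+n}}\Big)\ge-0.95\sum_nr_n\,d(z+n)|f_n|^2 .\label{exch}
\end{gather}
Here $(f_n)$ is finitely supported or, by passing to the limit, is $O(n^{-2})$.

For $h\in C^1[0,L]$ with $h(0)=0$, define $\hat h(z)=\int_0^Le^{-zs}h(s)\,ds$ and
\[
J_nh(s)=\int_0^se^{-\nu_n(s-s')}h(s')\,ds',\qquad D_nh=m(0)h+\sum_kr_k\Big(\frac h{\nu_k}-J_{k+n}h\Big).
\]
The series converges uniformly, because $J_nh=(h-J_nh')/\nu_n$. For two such functions $g,h$ and $z=\delta+iw$, $\delta>0$, Plancherel's theorem gives
\begin{equation}
\int_0^Le^{-2\delta s}\bar g\,J_nh\,ds=\int_{\mathbb{R}}\frac{\overline{\hat g}\,\hat h}{z+\nu_n}\frac{dw}{2\pi},\qquad
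\int_0^Le^{-2\delta s}\bar h\,D_nh\,ds=\int_{\mathbb{R}}m(z+n)|\hat h|^2\frac{dw}{2\pi}.\label{planch}
\end{equation}
The second formula follows from the first by summation. This is legitimate since $\hat h=O(|z|^{-1})$ and the moduli of the terms in (\ref{pf}) have sum $O(|z|^{1/2})$.

By (\ref{pf}), $D_0$ inverts the convolution in (\ref{conv}). Hence
\begin{equation}
D_0Q+\sqrt i\,bQ=F .\label{one}
\end{equation}
To expand the source, note that $1/t=c_*+\coth(s/2)/(2R_0^2)$ for a real constant $c_*$. With (\ref{moebius}) this yields
\[
F(s)=\frac{4\pi\sqrt i}{(8\pi iR_0\sinh(s/2))^{3/2}}\int\exp\Big(\frac{i|x|^2}{8R_0^2}\coth\frac s2\Big)e^{ic_*|x|^2/4}\phi(x)\,dx .
\]
We have $\|\phi\|_{L^1}\le CR_0^{3/2}$. So $e^{3s/4}F$ is a holomorphic function of $e^{-s}$ in the unit disc, bounded on each smaller disc by a constant depending only on its radius. Cauchy's estimates give
\begin{equation}
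F(s)=\sum_nr_na_ne^{-\nu_ns},\qquad |a_n|\le C_\varepsilon e^{\varepsilon n}\quad\text{for every }\varepsilon>0,\label{source}
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$. We define the \emph{modes} of the solution by
\[
A_n(s)=a_ne^{-\nu_ns}+J_nQ(s),\qquad \|A(s)\|^2=\sum_nr_n|A_n(s)|^2 .
\]
By (\ref{one}), they satisfy on $(0,L]$
\begin{equation}
A_n'=-\nu_nA_n+Q,\qquad \big(m(0)+\sqrt i\,b\big)Q=\sum_kr_k\Big(A_k-\frac Q{\nu_k}\Big).\label{modes}
\end{equation}
Integration by parts also gives
\begin{equation}
A_n-Q/\nu_n=O(n^{-2})\quad\text{in }C^1[\varepsilon,L],\ \text{for each }\varepsilon>0.\label{tail}
\end{equation}
The constant in (\ref{tail}) depends on $\alpha$ and $\phi$. We use (\ref{tail}) only to justify operations on series.

\begin{lemma}\label{Lwindow}
We have $\int_1^2\|A(s)\|^2ds\le C$.
\end{lemma}

\begin{proof}
Let $\mathcal{E}(s)=\Re\int_0^s\sqrt i\,\bar QF\,ds'$. By (\ref{duhamel}),
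\[
\mathcal{E}(s)=4\pi\Re\int_0^{t}i\,\bar q(t')\,U_{t'}\phi(0)\,dt'=-4\pi\Re\big(\U_\alpha(t)\phi-U_t\phi,\ U_t\phi\big).
\]
Unitarity gives $|\mathcal{E}|\le8\pi$. Multiply (\ref{one}) by $\sqrt i\,e^{-2s}\bar Q$, integrate and take real parts. The term containing $b$ is imaginary, so by (\ref{planch})
\[
\int d(1+iw)|\hat Q(1+iw)|^2\frac{dw}{2\pi}=\int_0^Le^{-2s}\mathcal{E}'(s)\,ds\le8\pi .
\]
By (\ref{sum}) and (\ref{diag}), the left side is at least $c\sum_nr_n\int_0^Le^{-2s}|J_nQ|^2ds$. The terms $a_ne^{-\nu_ns}$ are controlled for $s\ge1$ by (\ref{source}).
\end{proof}

Now let $\gamma\in C_c^\infty(\{0<|x|<R\})$ be radial, with $\|\gamma\|\le1$. Apply the same construction to the state $\gamma$ and the control $\alpha(T-\cdot)$, with $R$ and $R_0$ exchanged. We mark the resulting objects with a check. Then $\check t(L-s)=T-t(s)$, $\check\vartheta(L-s)=\vartheta(s)$ and $\check b(L-s)=b(s)$.

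\begin{lemma}\label{Lamp}
The sum $\Sigma=\sum_nr_n\check A_n(L-s)A_n(s)$ does not depend on $s\in(0,L)$, and
\[
\Big|\langle\gamma,\U_\alpha(T)\phi\rangle-\frac{\sqrt i}{4\pi}\Sigma\Big|\le C\Big(\frac{RR_0}T\Big)^{3/2}.
\]
\end{lemma}

\begin{proof}
Evaluate checked functions at $L-s$. The derivative of $\check A_nA_n$ is
\[
Q(\check A_n-\check Q/\nu_n)-\check Q(A_n-Q/\nu_n).
\]
Hence $\Sigma'=0$ by (\ref{modes}) and (\ref{tail}). Let $s\to L$. The contribution of the terms $J_n\check Q$ tends to zero, since $A_n=O(1/n)$ and $|J_n\check Q|\le\nu_n^{-1}\max_{[0,L-s]}|\check Q|$. The remaining terms give
\[
\Sigma=\sum_nr_n\check a_na_ne^{-\nu_nL}+\int_0^L\check F(L-s)Q(s)\,ds .
\]
The sum has modulus at most $Ce^{-3L/4}$, by (\ref{source}). The integral, multiplied by $\sqrt i/4\pi$, equals
\[
i\int_0^TU_{T-t}\gamma(0)\,q(t)\,dt=\langle\gamma,\U_\alpha(T)\phi\rangle-\langle\gamma,U_T\phi\rangle .
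\]
Finally, $|\langle\gamma,U_T\phi\rangle|\le T^{-3/2}\|\gamma\|_{L^1}\|\phi\|_{L^1}\le C(RR_0/T)^{3/2}$.
\end{proof}

\section{The Two State System and Proof of Theorem \ref{T1}}

Take two states $\phi_1,\phi_2$ as in Section 3, driven by the same control. Denote their rescaled charges by $Q^1,Q^2$ and their modes by $A^1,A^2$. Set
\[
B_{kn}=A^1_kA^2_n-A^2_kA^1_n,\qquad \|B\|^2=\sum_{k,n}r_kr_n|B_{kn}|^2 .
\]

\begin{lemma}\label{Ldecay}
We have $\int_2^Le^{3s/2}\|B(s)\|^2ds\le CL$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lwindow}, $\|A^1\|^2+\|A^2\|^2<C$ on an open subset of $(1,2)$ of measure at least $1/2$. Choose a smooth $\zeta$, equal to $0$ for $s\le1$ and to $1$ for $s\ge2$, with $0\le\zeta'\le3$ and $\zeta'$ supported in that subset. Put
\[
\mathcal{B}=\zeta e^{3s/4}B,\qquad G=\zeta'e^{3s/4}B,\qquad f_n=\zeta e^{3s/4}\big(Q^1A^2_n-Q^2A^1_n\big).
\]
Then $G$ is supported in $[1,2]$ and $\|G(s)\|\le C$. By (\ref{tail}), $f_n=O(n^{-2})$ in $C^1[0,L]$, which justifies the summations below. Equations (\ref{modes}) give
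\[
\mathcal{B}_{kn}'=-\nu_{k+n}\mathcal{B}_{kn}+f_n-f_k+G_{kn},\qquad \big(m(0)+\sqrt i\,b\big)f_n=\sum_kr_k\Big(\mathcal{B}_{kn}-\frac{f_n}{\nu_k}\Big).
\]
Solving the first equation and substituting in the second, we obtain
\begin{gather}
\mathcal{B}_{kn}=J_{k+n}(f_n-f_k+G_{kn}),\label{Bf}\\
D_nf_n+\sum_kr_kJ_{k+n}f_k+\sqrt i\,bf_n=g_n,\qquad g_n:=\sum_kr_kJ_{k+n}G_{kn}.\label{two}
\end{gather}
For $0<\delta\le1/2$, define the finite quantities
\[
N_\delta^2=\sum_nr_n\int\omega_n(w)|\hat f_n(\delta+iw)|^2dw,\qquad I_\delta=\sum_nr_n\int_0^Le^{-2\delta s}\bar f_ng_n\,ds .
\]
Multiply (\ref{two}) by $\sqrt i\,r_ne^{-2\delta s}\bar f_n$, sum over $n$, integrate and take real parts. The control disappears again. By (\ref{planch}), (\ref{exch}) and (\ref{diag}),
\begin{equation}
c\,\delta N_\delta^2\le|I_\delta| .\label{energy}
\end{equation}
To bound $I_\delta$, split its weight as $e^{-s/2}e^{-(2\delta-1/2)s}$. With $z'=2\delta-\frac12+iw$, Plancherel's theorem gives
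\[
I_\delta=\int\sum_{k,n}r_kr_n\,\overline{\hat f_n(\tfrac12+iw)}\ \frac{\hat G_{kn}(z')}{z'+\nu_{k+n}}\,\frac{dw}{2\pi}.
\]
The Cauchy--Schwarz inequality, (\ref{sum}) and the bound on $G$ give $|I_\delta|\le CN_{1/2}$. Taking $\delta=1/2$ in (\ref{energy}), we find $N_{1/2}\le C$. Hence $N_\delta^2\le C/\delta$ for all $0<\delta\le1/2$. Now (\ref{Bf}) and (\ref{sum}) imply
\[
\int_0^Le^{-2\delta s}\|\mathcal{B}(s)\|^2ds\le C(N_\delta^2+1)\le C/\delta .
\]
Choose $\delta=1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The product $\sigma_1\sigma_2$ is the supremum of $|\det\langle\gamma_j,\U_\alpha(T)\phi_l\rangle|$ over orthonormal pairs $\gamma_1,\gamma_2$ and $\phi_1,\phi_2$ supported in the respective balls. The entries have modulus at most one. We may therefore change each of them by $C(RR_0/T)^{3/2}$.

The non radial components evolve freely and contribute an error of this size, so we discard them. By density and (\ref{cont}), we may then assume that $\alpha$, $\gamma_j$ and $\phi_l$ are as in Section 3. By Lemma \ref{Lamp}, it remains to bound the determinant of the four sums $\Sigma_{jl}$. For every $s\in(0,L)$, the Cauchy--Binet formula gives
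\[
|\det\Sigma_{jl}|=\frac12\Big|\sum_{k,n}r_kr_n\check B_{kn}(L-s)B_{kn}(s)\Big|\le\|\check B(L-s)\|\,\|B(s)\| .
\]
Multiply by $e^{3L/4}=e^{3(L-s)/4}e^{3s/4}$ and integrate over $[2,L-2]$. Lemma \ref{Ldecay}, applied to both factors, yields
\[
(L-4)\,e^{3L/4}|\det\Sigma_{jl}|\le CL .
\]
Since $L\ge8$ and $e^{-3L/4}\le(RR_0/T)^{3/2}$, the theorem follows.
\end{proof}

\section{The Exchange Control and Proof of Theorem \ref{T2}}

From now on we work on the half line. The control we construct holds the first state in a very deep trap while the second one spreads. Near time $T/2$ it widens the trap, expels the first state completely and captures a part of the second. Then it narrows the trap again. Each state thus disperses during only half of the process.

We need two lemmas. The first says that a wave which stays away from the origin does not feel the control. Fix a smooth $\theta:\mathbb{R}\to[0,1]$ with $\theta=0$ for $x\le1/2$ and $\theta=1$ for $x\ge1$.

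\begin{lemma}\label{Lcook}
Let $v(t)=e^{it\partial_x^2}v_0$, with $v_0$ a Schwartz function on $\mathbb{R}$. For every control and $0\le t_1\le t_2$,
\[
\|\U_\alpha(t_2,t_1)\,\theta v(t_1)-\theta v(t_2)\|\le C\int_{t_1}^{t_2}\|v(t)\|_{C^1[0,1]}\,dt .
\]
\end{lemma}

\begin{proof}
The function $\theta v(t)$ lies in the domain of every $h_\beta$, and $(i\partial_t+\partial_x^2)(\theta v)=2\theta'v_x+\theta''v$. Duhamel's formula proves the claim for step controls. Property (\ref{cont}) extends it to all controls.
\end{proof}

The second lemma provides the expulsion, by a rectangular pulse. Such pulses were studied in 1-D in \cite{RL}. Set $u_0(x)=\sqrt2\,e^{-x+ix^2/4}$.

\begin{lemma}\label{Lpulse}
There are $K,\tau>0$ such that $S=e^{-i\tau h_{-K}}$ satisfies $\langle u_0,Su_0\rangle=0$.
\end{lemma}

\begin{proof}
Let $k_\tau(x)=(4\pi i\tau)^{-1/2}e^{ix^2/4\tau}$. The kernel of $S$ is (see \cite{ABD})
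\[
e^{iK^2\tau}e_K(x)e_K(y)+k_\tau(x-y)+k_\tau(x+y)-2K\int_0^\infty e^{-Kp}k_\tau(x+y-p)\,dp .
\]
By Taylor's formula, the last three terms add up to
\begin{equation}
-i(4\pi i)^{-1/2}\tau^{-3/2}(x-K^{-1})(y-K^{-1})+O\big(\tau^{-5/2}(x+y+K^{-1})^4\big).\label{expansion}
\end{equation}
Also $\langle e_K,u_0\rangle^2\sim4/K$ as $K\to\infty$. Therefore, as $K,\tau\to\infty$,
\[
\tau^{3/2}\langle u_0,Su_0\rangle=\lambda\,(1+o(1))-\lambda_0+o(1),
\]
where
\[
\lambda=\frac{4\tau^{3/2}}Ke^{iK^2\tau},\qquad \lambda_0=i(4\pi i)^{-1/2}\Big(\int_0^\infty xu_0\,dx\Big)^2 .
\]
The last integral equals $2\sqrt2\int_0^\infty e^{-2\sqrt p}e^{ip}dp$. Its imaginary part is positive, so $\lambda_0\ne0$.

On the disc $|\lambda-\lambda_0|\le|\lambda_0|/2$, fix a branch of $\arg\lambda$. Define $K,\tau$ by $4\tau^{3/2}/K=|\lambda|$ and $K^2\tau=\arg\lambda+2\pi j$. They are continuous in $\lambda$, and tend uniformly to infinity with the integer $j$. So $\tau^{3/2}\langle u_0,Su_0\rangle\to\lambda-\lambda_0$ uniformly on the disc. By Brouwer's theorem it has a zero for large $j$.
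\end{proof}

Fix these $K,\tau$. To widen the trap we use the classical transformation for expanding potentials \cite{BK}. Let $M_tv(x)=t^{-1/2}e^{ix^2/4t}v(x/t)$, which is unitary, and note that $M_1e_1=u_0$. If $v$ solves the Schr\"odinger equation for $h_\beta$, with $\beta$ constant, then $M_tv(-1/t)$ solves it for $h_{\beta/t}$. The strength $-1/t$, $\eta\le t\le1$, therefore has the propagator
\[
V_\eta=M_1e^{-i\rho h_{-1}}M_\eta^{-1},\qquad \rho=\frac1\eta-1 .
\]
The same identity holds for the Dirichlet condition: $e^{-i(1-\eta)h_\infty}=M_1e^{-i\rho h_\infty}M_\eta^{-1}$. Hence
\[
V_\eta=M_1\,e^{-i\rho h_{-1}}e^{i\rho h_\infty}\,M_1^{-1}e^{-i(1-\eta)h_\infty}.
\]
The resolvents of $h_{-1}$ and $h_\infty$ differ by a rank one operator, so their wave operators exist and are complete. Thus, as $\eta\to0$, $V_\eta$ converges strongly to an isometry $V_0$ with range $u_0^\perp$.

\medskip
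\begin{proof}[Proof of Theorem \ref{T2}]
As $\eta\to0$, the state $e_{1/\eta}$ concentrates at the origin, so its distance from $\mathcal{S}_R$ tends to zero. The constant strength $\beta=-1/\eta$ and (\ref{cont}) then give $P_1=1$. The upper bound on $P_2$ follows from Theorem \ref{T1}, since $\sigma_2^2\le\sigma_1\sigma_2$.

For the lower bound, let $t_0\in[1,2]$ and apply the following strengths $\beta$ in succession:
\begin{enumerate}
\item the constant $-1/\eta$, for a time $t_0+\eta$;
\item the function $-1/t$, with $t$ running from $\eta$ to $1$;
\item the constant $-K$, for a time $\tau$;
\item the time reverse of stages 1 and 2.
\end{enumerate}
The total time is $T_*=2t_0+2+\tau$. Reversing a control transposes its propagator with respect to $\langle\cdot,\cdot\rangle$. This is clear for step controls, and follows in general from (\ref{cont}). The full propagator is therefore $Y_\eta^\top SY_\eta$, where
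\[
Y_\eta=V_\eta\,e^{-i(t_0+\eta)h_{-1/\eta}} .
\]

As $\eta\to0$, $h_{-1/\eta}$ converges to $h_\infty$ in the resolvent sense. Hence $Y_\eta\to Y=V_0e^{-it_0h_\infty}$ strongly. Moreover, $M_\eta^{-1}e_{1/\eta}=e^{-i\eta x^2/4}e_1\to e_1$. So $Y_\eta\phi_1\to u_0$, where $\phi_1$ is $e_{1/\eta}$ times a suitable phase. Let $\phi\in C_c^\infty(0,1/2)$. By Lemma \ref{Lpulse}, the bilinear matrix of the full propagator on the pair $\phi_1,\phi$ tends to
\begin{equation}
\begin{pmatrix}0&p\\p&p'\end{pmatrix},\qquad p=p(t_0,\phi)=\langle u_0,SY\phi\rangle,\qquad p'=\langle Y\phi,SY\phi\rangle .\label{matrix}
\end{equation}

We first bound these entries from above. Put
\[
\mathcal{N}(\phi)=\Big|\int y\phi\,dy\Big|+\int y^3|\phi|\,dy,\qquad v(t)=e^{-ith_\infty}\phi .
\]
The Dirichlet kernel is $-2i(4\pi it)^{-1/2}e^{i(x^2+y^2)/4t}\sin(xy/2t)$. Expanding it in $y$ gives
\begin{equation}
\|v(t)\|_{C^1[0,1]}\le Ct^{-3/2}\mathcal{N}(\phi),\qquad t\ge1 .\label{dir}
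\end{equation}
Let $Z_\eta=Y_\eta^\top SV_\eta$ be the propagator of stages 2--4. By Lemma \ref{Lcook}, applied to the odd extension of $v$, the vector $Z_\eta v(t_0)$ lies within $C\mathcal{N}(\phi)$ of a function vanishing on $[0,1/2]$. Its pairings with $\phi_1$ and $\phi$ tend to $p$ and $p'$. Therefore
\begin{equation}
|p|\le C\mathcal{N}(\phi),\qquad |p'|\le C\mathcal{N}(\phi)\|\phi\| .\label{upper}
\end{equation}

Next we find the leading term of $p$. Choose $0\le\varphi_j\in C_c^\infty(0,1/j)$ with $\int y\varphi_j\,dy=1$. By (\ref{upper}) and linearity, $p(t_0,\varphi_j)$ converges uniformly in $t_0\in[1,2]$ to a limit $\ell(t_0)$. Applying (\ref{upper}) to $\phi-(\int y\phi)\varphi_j$, we get
\begin{equation}
\Big|p(t_0,\phi)-\ell(t_0)\int y\phi\,dy\Big|\le C\int y^3|\phi|\,dy .\label{leading}
\end{equation}

We claim that $\ell\not\equiv0$. We have $p=\langle g,e^{-it_0h_\infty}\phi\rangle$, with $\bar g=V_0^*\overline{Su_0}$. By Lemma \ref{Lpulse}, $\overline{Su_0}$ lies in $u_0^\perp$, the range of $V_0$. Hence $g\ne0$. Let $\tilde g$ be its sine transform. Take $0\ne h\in C_c^\infty(1,3/2)$ and set $\mathcal{F}h(y)=\int h(t)e^{-ity}dt$. Suppose that $\ell\equiv0$. Integrating $p(t_0,\varphi_j)$ against $h(t_0-a)$ and letting $j\to\infty$, we obtain
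\[
\int_0^\infty k\,\tilde g(k)\,\mathcal{F}h(k^2)\,e^{-iak^2}dk=0,\qquad 0<a<\frac12 .
\]
The left side is holomorphic for $\Im a<0$ and continuous up to the real axis. It must then vanish identically, so $\tilde g(k)\mathcal{F}h(k^2)=0$ a.e. Since $\mathcal{F}h$ is entire and nonzero, $g=0$, a contradiction. We fix, once and for all, $t_0$ with $\ell(t_0)\ne0$.

Finally, rescale space and time so that $T=T_*$. This preserves $R^2/T$, so by hypothesis $R$ is smaller than an absolute constant of our choice. Let $\kappa=4\pi|\bar\alpha|$ in the new units. Fix a nonzero $\varphi\in C_c^\infty(0,1/2)$ with $\varphi\ge0$, and let $\phi_2$ be the normalization of
\[
\varphi(x/R-1/2)-e^{-\kappa R/2}\varphi(x/R).
\]
Then $\phi_2\in\mathcal{S}_R$. Uniformly in $\kappa$, we have $cR^{3/2}\le\int y\phi_2\,dy\le R^{3/2}$ and $\int y^3|\phi_2|\,dy\le R^{7/2}$. By (\ref{upper}) and (\ref{leading}), the smaller singular value of (\ref{matrix}) for $\phi=\phi_2$ is at least
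\[
\frac{|p|^2}{|p|+|p'|}\ge cR^{3/2}.
\]
Take $\eta$ small. Replace $\phi_1$ by a unit vector of $\mathcal{S}_R$ orthogonal to $\phi_2$, at a distance which tends to zero with $\eta$. By (\ref{cont}), we may also replace the control by an element of $\bar\alpha+C_c^\infty(0,T)$. Both changes affect the matrix as little as we wish. The vectors $\bar\phi_1,\bar\phi_2$ are orthonormal and supported in the ball. Bessel's inequality thus gives $\|\chi_R\U_\alpha(T)\phi\|^2\ge cR^3$ for every unit $\phi$ in the span of $\phi_1,\phi_2$.
\end{proof}

\section{Proof of Theorem \ref{T3} and Final Remarks}

Only radial states need be considered. By (\ref{dir}) and Lemma \ref{Lcook}, $\U_\alpha(t)^*e^{-ith_\infty}\phi$ converges for $\phi\in C_c^\infty(0,\infty)$. Hence $\Omega$ exists and is an isometry. We claim that
\begin{equation}
\xi\perp\operatorname{Ran}\Omega\quad\Longrightarrow\quad\lim_{t\to\infty}\|(1-\chi_{\varepsilon t})\,\U_\alpha(t)\xi\|=0\quad\text{for every }\varepsilon>0 .\label{slow}
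\end{equation}

We follow the method of Enss \cite{E}. Fix $\varepsilon$, and a smooth $\varphi_+:\mathbb{R}\to[0,1]$ equal to $0$ for $k\le\varepsilon/8$ and to $1$ for $k\ge\varepsilon/4$. Set $\varphi_-=1-\varphi_+$. For $t\ge4/\varepsilon$ and a unit vector $g\in C_c^\infty(\varepsilon t,\infty)$, define on the whole line
\[
v_\pm(s)=e^{i(s-t)\partial_x^2}\varphi_\pm(-i\partial_x)g,\qquad\text{so that}\quad g=\theta v_+(t)+\theta v_-(t).
\]
We use $v_+$ for $s\ge t$ and $v_-$ for $0\le s\le t$. The kernel of the map $g\mapsto v_\pm(s)$ is
\[
\frac1{2\pi}\int\varphi_\pm(k)\,e^{-i(k(y-x)+(s-t)k^2)}dk .
\]
Let $x\le\varepsilon t/4$ and $y\ge\varepsilon t$. In both cases, the derivative of the phase on the support of $\varphi_\pm$ satisfies
\[
y-x+2(s-t)k\ge c_\varepsilon\big(y-x+|s-t|(1+|k|)\big).
\]
Repeated integration by parts shows that the kernel and its $x$ derivative are $O((y-x+|s-t|)^{-N})$ for every $N$. Thus, uniformly in $g$,
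\[
\int_t^\infty\|v_+(s)\|_{C^1[0,1]}ds+\int_0^t\|v_-(s)\|_{C^1[0,1]}ds+\|v_-(0)\|_{L^2(-\infty,\varepsilon t/4)}=O(1/t).
\]
Also, $\|v_+(s)\|_{L^2(-\infty,1)}\to0$ as $s\to\infty$.

By the last fact, $\theta v_+(s)$ is asymptotic to the Dirichlet solution $v_+(s,x)-v_+(s,-x)$. Lemma \ref{Lcook} then places $\U_\alpha(t)^*\theta v_+(t)$ within $O(1/t)$ of $\operatorname{Ran}\Omega$. It also gives $\U_\alpha(t)^*\theta v_-(t)=\theta v_-(0)+O(1/t)$. Hence
\[
|(g,\U_\alpha(t)\xi)|\le\|(1-\chi_{\varepsilon t/4})\xi\|+O(1/t),
\]
which proves (\ref{slow}).

Suppose now that $(\operatorname{Ran}\Omega)^\perp$ contains a two dimensional space $E$. Choose $R_0$ so that $\|(1-\chi_{R_0})\xi\|\le1/4$ for all unit $\xi\in E$. For every $\varepsilon>0$, (\ref{slow}) gives $\sigma_2(\chi_{\varepsilon t}\,\U_\alpha(t)\chi_{R_0})\ge1/2$ when $t$ is large. Theorem \ref{T1} then implies $1/4\le C(\varepsilon R_0)^{3/2}$, which is false for small $\varepsilon$. So the codimension is at most one. The asymptotic formula follows from $\phi=\Omega\Omega^*\phi+(\xi,\phi)\xi$. Theorem \ref{T3} is proved.

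\medskip
Both codimensions occur, for constant $\alpha\ge0$ and constant $\alpha<0$ respectively. If $\alpha$ is periodic, every eigenvector of the propagator over one period is orthogonal to $\operatorname{Ran}\Omega$, because $U_t\to0$ weakly. A bounded periodic strength therefore has at most one Floquet bound state, with no genericity assumption.

Theorem \ref{T1} also holds for $-d^2/dx^2+2\beta(t)\delta$ on the line, whose even and odd parts are $h_{\beta(t)}$ and $h_\infty$. We have not determined the order of $P_n$ for $n\ge3$, beyond the bound $P_n\le P_2$. We also do not know whether $N$ independently driven centers can trap more than $N$ states.

\appendix
\section*{Appendix A: The Exchange Inequality}

Equation (\ref{two}) contains a diagonal term of square root type and an exchange term. This structure is familiar from the Skornyakov--Ter-Martirosian equation \cite{STM}. Controlling the negative part of the exchange term by the diagonal one is also the strategy of stability proofs for fermions with point interactions \cite{CDFMT,MS}. Here the spectral parameter is complex, and the inequality is needed up to the critical line $\Re z=0$.

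\begin{lemma}\label{LA}
Inequalities (\ref{diag}) and (\ref{exch}) hold for $z=\delta+iw$, $0<\delta\le1$, and every finitely supported complex sequence $(f_n)$.
\end{lemma}

\begin{proof}
\emph{The diagonal term.} Malmst\'en's integral for $\log\Gamma$ gives, for $\Re z>0$,
\[
m(z)=\sqrt z\,e^{\Lambda(z)},\qquad \Lambda(z)=\int_0^\infty e^{-zt}j(t)\,dt,\qquad j(t)=\frac{1-\operatorname{sech}(t/4)}{2t}.
\]
Write $j(t)=-\frac18\int_0^1\operatorname{sech}'(pt/4)\,dp$. Since $|\operatorname{sech}''|\le1$, we have $j(0)=0$ and $|j'|\le1/64$. For $\Re z\ge1$, an integration by parts gives $|\Lambda|\le1/(64|z|)$. Hence $|m(z)-\sqrt z|\le0.016\,|z|^{-1/2}$. In the same region $\Re\sqrt{iz}\ge\frac12|z|^{-1/2}$, and so
\begin{equation}
d(z)\ge0.96\,\Re\sqrt{iz}=\frac{0.96\,\Re z}{\sqrt{2(|z|+\Im z)}},\qquad \Re z\ge1 .\label{A1}
\end{equation}
On the imaginary axis, the reflection formula gives
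\[
m(iw)=\frac{\sqrt2\,\pi}{|\Gamma(1/4+iw)|^2(\cosh\pi w-i\sinh\pi w)} .
\]
Thus $\arg m(iw)=\arctan\tanh\pi w$. The product formula for $\Gamma$ gives $|m(iw)|\ge m(0)>0.337$. Therefore
\begin{equation}
d(iw)>0\quad(w\in\mathbb{R}),\qquad d(iw)\ge0.337/\sqrt2\quad(w\le0).\label{A2}
\end{equation}
The function $d$ is harmonic and $O(1+|z|^{1/2})$ in the right half plane. By the Phragm\'en--Lindel\"of principle it is positive there. Harnack's inequality for the half plane then gives $d(\delta+iw)\ge\delta\,d(1+iw)$. Together with (\ref{A1}), this proves (\ref{diag}).

\emph{Reduction of (\ref{exch}).} By the same principle, it suffices to prove (\ref{exch}) for $z=iw$. By continuity we may take $w\ne0$. The kernel is symmetric, so we may assume that the numbers $\mu_n=r_nf_n$ are real. Put
\[
Z=\frac34+iw,\qquad d_n=d(n+iw),\qquad \mathcal{D}=\sum_n\frac{d_n}{r_n}\mu_n^2,\qquad \varphi(s)=\sum_n\mu_ne^{-ns}.
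\]
We have to show that
\[
\mathcal{X}:=\Re\int_0^\infty\sqrt i\,e^{-Zs}\varphi(s)^2ds\ge-0.95\,\mathcal{D}.
\]
Let $s_0=\pi/(8w)$ if $w>0$, and $s_0=\pi/(4|w|)$ if $w<0$. On $[0,s_0]$ we have $\cos(\pi/4-ws)\ge0$, so that part of the integral is nonnegative. Hence
\begin{equation}
\mathcal{X}\ge\Re\Big(\sqrt i\sum_{k,n}\mu_k\mu_n\frac{e^{-(Z+k+n)s_0}}{Z+k+n}\Big).\label{A3}
\end{equation}

\emph{The case $w=-v<0$.} By (\ref{A3}) and the Cauchy--Schwarz inequality, $\mathcal{X}\ge-\Theta\mathcal{D}$ with
\[
\Theta=\frac{e^{-3s_0/4}}{|Z|}\sum_{n\ge0}\frac{r_n}{d_n}e^{-2ns_0}.
\]
By (\ref{A2}), $r_0/d_0\le1.2$. For $n\ge1$, (\ref{A1}) gives $d_n\ge0.96\sqrt{n/2}$, so $r_n/d_n\le2/3$. The sum is therefore at most $1.2+1/(3s_0)\le1.2+0.43v$. Also $e^{-3s_0/4}\le v/(v+0.58)$ and $|Z|\ge0.45+0.8v$. The arithmetic-geometric mean inequality gives
\[
(v+0.58)(0.45+0.8v)\ge0.5v^2+1.47v .
\]
Consequently $\Theta\le(1.2+0.43v)/(1.47+0.5v)\le0.86$.

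\emph{The case $w>0$.} Now $d_0$ is exponentially small for large $w$, and we must avoid using it. The right side of (\ref{A3}) equals
\[
\int_0^\infty e^{-t}\,\Re\big(W\varphi(s_0+t/Z)^2\big)\,dt,\qquad W=\frac{e^{-3s_0/4}e^{i\pi/8}}Z .
\]
Here $\Re(1/W)\ge\frac34\cos\frac\pi8+w\sin\frac\pi8\ge0.69+0.38w$. Completing the square in $\Re\varphi$ gives
\[
\Re(W\varphi^2)\ge-\frac{(\Im\varphi)^2}{\Re(1/W)} .
\]
The coefficient $\mu_0$ does not appear in $\Im\varphi$. With $b_n=nw/|Z|^2\le n/w$, the Cauchy--Schwarz inequality gives
\[
\big(\Im\varphi(s_0+t/Z)\big)^2\le\mathcal{D}\sum_{n\ge1}\frac{r_n}{d_n}e^{-2ns_0}\sin^2(b_nt).
\]
Integrating against $e^{-t}$, we find $\mathcal{X}\ge-\Theta\mathcal{D}$ with
\[
\Theta=\frac1{0.69+0.38w}\sum_{n\ge1}\frac{r_n}{d_n}\,\frac{2b_n^2}{1+4b_n^2}\,e^{-\pi n/(4w)} .
\]
By (\ref{A1}), $d_n\ge0.96\,n/\sqrt{2(n+2w)}$. Also $r_n\le\sqrt n\,(1+\frac1{2n})/\pi$ and $0.96\pi>3$. Hence
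\[
\frac{r_n}{d_n}\,\frac{2b_n^2}{1+4b_n^2}\le\frac13\Big(1+\frac1{2n}\Big)\Phi\Big(\frac nw\Big),\qquad \Phi(x)=\frac{\sqrt{8x^3(x+2)}}{1+4x^2}.
\]
We have $\Phi(x)\le\min(1,2x)$, because
\begin{gather*}
(1+4x^2)^2-8x^3(x+2)=1+8x^2(1-x)^2,\\
(1+4x^2)^2-2x(x+2)\ge1-4x+6x^2>0 .
\end{gather*}
The function $\min(1,2x)e^{-\pi x/4}$ is unimodal. Its maximum is $e^{-\pi/8}$, and its integral over $(0,\infty)$ is $32\pi^{-2}(1-e^{-\pi/8})<1.06$. Therefore
\[
\sum_{n\ge1}\Phi\Big(\frac nw\Big)e^{-\pi n/(4w)}\le1.06w+e^{-\pi/8},\qquad \sum_{n\ge1}\frac1{2n}\Phi\Big(\frac nw\Big)e^{-\pi n/(4w)}\le\frac4\pi .
\]
Since $e^{-\pi/8}+4/\pi<1.95$, we conclude that
\[
\Theta\le\frac{1.06w+1.95}{1.14w+2.07}<0.95 .
\]
\end{proof}

\end{document}
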